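# The Minimax Rate of One-Shot Federated Learning with Unbalanced Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a parameter can be learned in one round of communication when the nodes hold *iid* samples of arbitrary sizes. Let $N_k$ be the number of observations held by nodes with at least $k$ observations, and let $n_{\max}$ be the largest sample size. We consider strongly convex losses whose derivatives of orders $2$ to $r$ are Lipschitz. First, we construct a multilevel weighting scheme that sends one vector per node and has mean-squared error (MSE) at most of order

$$n_{\max}^{-r}+\sum_{k\le n_{\max}}\frac{1}{k^rN_k}.$$

We then prove that, in high dimension, no protocol with model-sized messages does better, whatever the sample sizes. We also treat longer messages in polylogarithmic dimension: up to logarithmic factors, they replace the sum by its largest term. As a consequence, the centralized rate is reached as soon as a *single* node has as many observations as there are nodes. With power-law sample sizes of index $1<\alpha<r$, it is reached although the average node holds a *bounded* number of observations, while every convex weighting of the local estimates is polynomially slower.

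**Keywords:** Federated Learning; Distributed Learning; Minimax Rates; Communication Lower Bounds; Multilevel Monte Carlo

## 1 Introduction

When $N$ observations are stored in one place, empirical risk minimization (ERM) estimates the parameter of a regular model with an MSE of order $1/N$. Distributed learning tries to keep this rate after the data have been split among $m$ machines. Its simplest method lets each machine fit the model on its $n$ observations and averages the results. The MSE is then of order $1/N+1/n^2$ (Zhang et al. (2013)). The second term is the squared local bias, and it is harmless when $n$ is at least of order $m$.

In federated learning, the data stay on the nodes that produced them, so nobody can enforce this condition. The nodes are numerous, most are small, and their sizes may differ by orders of magnitude. Repeated exchanges with a server can remove the bias, but they consume bandwidth and energy, and they require the nodes to remain available. It is therefore important to know what a single exchange can achieve.

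Garin, Evgeniou and Vayatis (2023) put the unbalance of the sample sizes at the center of this problem. They showed that weighting the local estimates by their sample sizes gives the centralized rate when the *average* size is of order $m$. They also derived a water-filling scheme, FESC, which drops the smallest nodes to trade variance against bias. Their bounds concern particular convex combinations of the local estimates. They leave open whether this trade-off belongs to the problem or to the method.

We answer two questions: (i) for given sample sizes $n_1,\dots,n_m$, what is the smallest MSE achievable by any one-shot protocol, and (ii) which scheme achieves it? It turns out that the trade-off is largely avoidable. A large node can reproduce the bias of the small nodes on subsets of its own data, and it can measure this bias much more precisely than it can measure the parameter. Each size class can thus be corrected by the classes above it. The minimax rate is the total cost of these corrections.

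Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 presents the scheme and the matching lower bounds, which Section 5 evaluates on two families of sample sizes. Section 6 contains the proofs.

## 2 Related works

The analysis of one-shot averaging starts from equal sample sizes. Zhang et al. (2013) obtain the rate $1/N+n^{-2}$ under a Lipschitz Hessian, and $1/N+n^{-3}$ with one more derivative and a subsampling correction. Rosenblatt and Nadler (2016) give asymptotically exact errors, and Shamir et al. (2014) exhibit problems on which averaging fails. Gu and Chen (2022) combine local bias correction with weighting. In these corrections, each node removes part of its own bias, so its residual bias is still set by its own size.

For unequal sizes, the closest work is Garin et al. (2023), who prove the bound $O(1/N+m^2/N^2)$ for sample-size weighting. Tepavčević et al. (2026) study $m$ samples of size $n$ together with one sample of size $p$ held by the server. When $m\gg n$ and the local bias is of order $1/n$, they show that sample-size weighting reaches the centralized rate if and only if $p=\Omega(m^2)$. Using the large sample alone requires $p=\Omega(mn)$. Our scheme needs only $p=\Omega(m)$.

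The closest lower bound for arbitrary protocols is that of Salehkaleybar et al. (2021). They find the minimax rate, up to logarithms, for equal sizes and Lipschitz gradients. We adopt their model, in which an observation is a loss function. We also borrow their ideas of hiding the minimizer among many local perturbations and, for long messages, of describing the gradient at several resolutions. Arjevani and Shamir (2015) prove a one-round lower bound for non-random local functions, based on the fact that a $d\times d$ matrix does not fit in a short message. We use this obstruction simultaneously at every scale of sample size. To handle the small nodes we use rejection sampling (Harsha et al. (2010)), in the spirit of the sampling argument of Katz and Trevisan (2000).

Our estimator is a multilevel Monte Carlo method (Giles (2008)). For $r=2$, its building block is the antithetic difference of ERMs used by Blanchet et al. (2019); see also Szpruch and Tse (2021). For larger $r$, we combine it with the generalized jackknife (Schucany et al. (1971); Jiao and Han (2020)). Lemaire and Pagès (2017) study a related combination of extrapolation and multilevel sampling. In that literature the user chooses the number of samples at each level, whereas here the federation imposes it. To our knowledge, the minimax rate for unequal sizes has not been determined before.

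## 3 Setup and main assumptions

### 3.1 Federated statistics

Norms are Euclidean for vectors and operator norms for multilinear maps. We fix an integer $r\ge2$ and a number $\kappa\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $r$ and $\kappa$ and may change from line to line. In particular, they do not depend on the dimension $d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

**Definition 1** (Federated setting). Node $i\in[m]$ holds $n_i\ge1$ observations. All observations are independent copies of a random variable $Z$. An observation $z$ is identified with its loss function $\ell(\cdot;z):\mathbb R^d\to\mathbb R$. The target $\theta^*$ is the minimizer of $R(\theta):=\mathbb E[\ell(\theta;Z)]$.

We call $\mathbf n=(n_1,\dots,n_m)$ the *profile*, and we set

$$N:=\sum_i n_i,\qquad n_{\max}:=\max_i n_i,\qquad N_k:=\sum_{i:\,n_i\ge k}n_i,\qquad m_k:=\#\{i:n_i\ge k\}.$$

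Let $\Theta$ be the closed ball of radius $2$ around the origin. For a sample $S$, we write $\hat R_S$ for its empirical risk and $\hat\theta(S)$ for the minimizer of $\hat R_S$ over $\Theta$.

**Definition 2** (One-shot protocol). Each node sends $B$ bits computed from its own sample. The server, which holds no data, computes an estimate $\hat\theta$ from the messages. All parties may use the profile and shared randomness. The minimax risk is

$$\mathcal M_r(\mathbf n,d,B):=\inf_{\text{protocols}}\ \sup_{\mathcal P_r}\ \mathbb E\|\hat\theta-\theta^*\|^2,$$

where $\mathcal P_r$ is the set of laws of $Z$ satisfying Assumptions 1 to 4 below.

**Main result of the paper: the minimax rate for every profile.** Define

$$\Phi_r(\mathbf n):=\frac1{n_{\max}^r}+\sum_{k=1}^{n_{\max}}\frac1{k^rN_k}.$$

Suppose that one message can hold a vector, but all messages together cannot hold a matrix, in the sense that

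$$Cd\log(2N)\le B\le \frac{c\,d^2}{m\log^2(2n_{\max})}.\tag{1}$$

Then

$$\mathcal M_r(\mathbf n,d,B)\asymp\Phi_r(\mathbf n).$$

The upper bound holds in every dimension. For the profiles of Section 5, apart from one boundary case, the lower bound already holds in polylogarithmic dimension.

### 3.2 Regularity Assumptions

**Assumption 1** (Parameter space). $\|\theta^*\|\le1$.

**Assumption 2** (Curvature). For all $\theta$ and $z$, $\kappa^{-1}I_d\preceq\nabla^2\ell(\theta;z)\preceq\kappa I_d$.

**Assumption 3** (Loss function smoothness). For all $z$ and $2\le j\le r$, the map $\nabla^j\ell(\cdot;z)$ is $\kappa$-Lipschitz.

**Assumption 4** (Gradient noise). $\mathbb E\|\nabla\ell(\theta^*;Z)\|^{2r}\le\kappa^{2r}$.

After rescaling, ridge regression and ridge-penalized logistic regression with bounded data satisfy these assumptions. The case $r=2$ is the smoothness used by Garin et al. (2023). Their curvature condition is weaker than ours, and the remark closing Section 6.1 extends our upper bound to it.

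## 4 Federated Estimation with Multilevel Correction

### 4.1 Upper Bound on the MSE

Consider first $r=2$. Given a batch $\mathcal B$ of $s$ observations with halves $\mathcal B'$ and $\mathcal B''$, put

$$\Delta(\mathcal B)=\hat\theta(\mathcal B)-\tfrac12\big(\hat\theta(\mathcal B')+\hat\theta(\mathcal B'')\big).$$

The mean of $\Delta$ is the change in bias when the sample size doubles from $s/2$ to $s$. The first-order fluctuations cancel, so its variance is $O(s^{-2})$ rather than $O(s^{-1})$. We estimate each of these changes from all nodes large enough to compute it, and add the results.

For general $r$, let $K=2^{r-1}$, and define coefficients $a_j$ and $b_j$ by

$$\pi(t):=\prod_{e=1}^{r-2}\frac{t-2^{-e}}{1-2^{-e}}=\sum_{j=0}^{r-2}a_jt^j,\qquad (t-1)\pi(t)=\sum_{j=0}^{r-1}b_jt^j.$$

A *batch of level* $l\ge0$ consists of $K$ disjoint blocks of $2^l$ observations, so its size is $s_l:=K2^l$. Let $\bar\theta_j(\mathcal B)$ be the average of $\hat\theta(S)$ over all unions $S$ of $2^j$ blocks of $\mathcal B$. Set

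$$T(\mathcal B):=\sum_j a_j\bar\theta_j(\mathcal B),\qquad \Delta(\mathcal B):=\sum_j b_j\bar\theta_j(\mathcal B).$$

At each level, node $i$ forms a family $\mathcal F_{i,l}$ of $\lfloor n_i/s_l\rfloor$ disjoint batches. The same data are reused across levels. Let $M_l:=\sum_i\lfloor n_i/s_l\rfloor$, and let $J$ be the last level with $M_J>0$. If $n_{\max}<K$, the server simply returns $0$.

**Algorithm 1** Federated Estimation with Multilevel Correction (FEMC)

> **Require:** $r$ and the counts $M_0,\dots,M_J$
>
> **for** $i\in[m]$ **do** node $i$ sends
> $$Y_i=\frac1{M_0}\sum_{\mathcal B\in\mathcal F_{i,0}}T(\mathcal B)+\sum_{l=0}^J\frac1{M_l}\sum_{\mathcal B\in\mathcal F_{i,l}}\Delta(\mathcal B)$$
> **end for**
>
> **Return** $\hat\theta_{\rm ML}=\sum_iY_i$

The output is a signed combination of ERMs, with weights that depend only on $r$ and the sample sizes. If the nodes do not know the counts $M_l$, each can send its size and its $O(\log(2n_i))$ unnormalized sums.

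**Theorem 1.** *Under Assumptions 1 to 4, for every dimension and every profile,*

$$\mathbb E\|\hat\theta_{\rm ML}-\theta^*\|^2\le C\,\Phi_r(\mathbf n).$$

*The bound still holds when each message is rounded to $Cd\log(2N)$ bits.*

### 4.2 Optimality of the Weights

Let $L$ be the least integer with $256^L>n_{\max}$, and put $D:=\lfloor d/(L+1)\rfloor$. Thus $D$ is the dimension up to a logarithmic factor. The next result shows that the $k$-th term of $\Phi_r$ is unavoidable whenever the nodes of size at least $k$ cannot jointly transmit a matrix. It also shows that these costs add up.

**Theorem 2.** *Suppose that $D\ge C\log(2NB)$. Then*

$$\mathcal M_r(\mathbf n,d,B)\ge c\Bigg(\frac1{n_{\max}^r}+\sum_{\substack{k\le n_{\max}\\ m_kB\le D^2/8}}\frac1{k^rN_k}\Bigg).$$

**Corollary 3.** *Under condition (1), $\mathcal M_r(\mathbf n,d,B)\asymp\Phi_r(\mathbf n)$.*

Indeed, with $c$ small enough, (1) gives $mB\le D^2/8$, so the sum contains every $k$. It also forces $D$ to exceed a large multiple of $\log(2N)$. Since $\log B\le2\log D$, the hypothesis of Theorem 2 holds.

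In low dimension, the nodes can afford to send Hessians and higher derivatives. The sum is then replaced by its largest term. Define

$$\Phi_r^{\max}(\mathbf n):=\frac1{n_{\max}^r}+\max_{k\le n_{\max}}\frac1{k^rN_k}.$$

**Theorem 4.** *For every profile:*

*(a) if $d\ge C\log(2NB)$, then $\mathcal M_r(\mathbf n,d,B)\ge c\,\Phi_r^{\max}(\mathbf n)$;*

*(b) if $B\ge Cd^{r+1}\log^2(2dN)$, then $\mathcal M_r(\mathbf n,d,B)\le Cd^{4r}\log^{r+2}(2N)\,\Phi_r^{\max}(\mathbf n)$.*

Part (a) allows messages of length exponential in $d$. When both conditions hold and $d$ is polylogarithmic in $N$, the two parts match up to logarithmic factors.

### 4.3 Discussion

#### 4.3.1 The Sample Size Constraint Revisited

For equal sizes, $\Phi_r\asymp1/N+n^{-r}$, which agrees with the rates of Zhang et al. (2013) for $r=2,3$. In general, under (1), the centralized rate is achievable if and only if

$$N=O(n_{\max}^r)\qquad\text{and}\qquad\sum_{k\le n_{\max}}\frac{N}{k^rN_k}=O(1).$$

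A simple sufficient condition follows.

**Corollary 5.** *FEMC has MSE at most $C\big(1/N+(m/N)^{r-1}/n_{\max}\big)$. In particular, it reaches the centralized rate whenever $n_{\max}=\Omega(m)$.*

To see this, note that $N_k\ge N/2$ for $k\le N/(2m)$, and use $N_k\ge n_{\max}$ for the other terms. Finally, $n_{\max}^{-r}\le(m/N)^{r-1}/n_{\max}$.

Corollary 5 of Garin et al. (2023) asks the average node to have $\Omega(m)$ observations. One such node is enough.

#### 4.3.2 Comparison with Water-filling

Let $\hat\theta_i$ be the ERM of node $i$. No choice of convex weights escapes the bias-variance trade-off. This includes FESC with any fixed value of its hyperparameter.

**Proposition 6.** *In every dimension, there is a law in $\mathcal P_r$ such that, for all profiles and all deterministic convex weights $w$,*

$$\mathbb E\Big\|\sum_iw_i\hat\theta_i-\theta^*\Big\|^2\gtrsim\Big(\sum_i\frac{w_i}{n_i}\Big)^2+\sum_i\frac{w_i^2}{n_i}\gtrsim\min_{k\le n_{\max}}\Big(\frac1{k^2}+\frac1{N_k}\Big).$$

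To obtain the bias of nodes of size $k$, a convex scheme pays a variance $1/N_k$. FEMC pays only $k^{1-r}/N_k$ for the dyadic scale $k$.

## 5 Worked Examples

### 5.1 Power-law sample sizes

Let $n_i=\lfloor(m/i)^{1/\alpha}\rfloor$ with $\alpha>1$, and allow constants to depend on $\alpha$. Then $n_{\max}\asymp m^{1/\alpha}$, and $N_k\asymp mk^{1-\alpha}$ for $k\le n_{\max}$. In particular $N\asymp m$, so the average size is bounded. Substituting in the results above gives the following rates.

| Method | Worst-case MSE |
|---|---|
| Sample-size weighting | $\asymp1$ |
| Any convex weighting | $\gtrsim m^{-2/(\alpha+1)}$ |
| FEMC, $\alpha<r$ | $\lesssim m^{-1}$ |
| FEMC, $\alpha=r$ | $\lesssim m^{-1}\log m$ |
| FEMC, $\alpha>r$ | $\lesssim m^{-r/\alpha}$ |
| Any protocol, if $d\ge C\log(2NB)$ | $\gtrsim m^{-\min(1,\,r/\alpha)}$ |

There is thus a phase transition at $\alpha=r$. By Corollary 3, the logarithm at the transition is necessary under (1). For $r=2$, the threshold is the index below which the power law has infinite variance.

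### 5.2 One large node

Let one node hold $p\ge2n$ observations, and let all others hold $n$. Then

$$\Phi_r\asymp\frac1N+\frac1{n^{r-1}p},\qquad \Phi_r^{\max}\asymp\frac1N+\frac1{n^rp}+\frac1{p^r}.$$

Here $m_k=1$ for $n<k\le p$. Theorems 2 and 4(a) therefore show that FEMC is optimal as soon as $D\ge C\log(2NB)$ and $Cd\log(2N)\le B\le D^2/8$. These conditions can be met in polylogarithmic dimension. For $r=2$, the centralized rate is then achievable exactly when $p=\Omega(m)$, so Corollary 5 is sharp.

With $r=2$, $p=n^2$ and $N\asymp n^4$, the two rates are $n^{-3}$ and $n^{-4}$. Hence Theorem 2 cannot hold without some restriction on $m_kB$.

## 6 Proofs

### 6.1 Proof of Theorem 1

If $n_{\max}<K$, then $\Phi_r\ge K^{-r}$ and there is nothing to prove. Assume $n_{\max}\ge K$.

For $\theta\in\Theta$, strong convexity and the optimality of $\hat\theta(S)$ give $\kappa^{-1}\|\theta-\hat\theta(S)\|^2\le\langle\nabla\hat R_S(\theta),\theta-\hat\theta(S)\rangle$. Hence

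$$\|\hat\theta(S)-\theta\|\le\kappa\|\nabla\hat R_S(\theta)\|,\qquad \mathbb E\|\hat\theta(S)-\theta^*\|^2\le\kappa^4/|S|.\tag{2}$$

We need two lemmas. The first is an expansion of the ERM with a dimension-free remainder.

**Lemma 1.** *There are a map $\xi$ from observations to a vector space and $k$-linear maps $U_k$ with values in $\mathbb R^d$, depending only on the law of $Z$, with the following property. If $S$ is a sample of size $n$ and $\bar\xi$ is the mean of $\xi$ over $S$, then*

$$\mathbb E\Big\|\hat\theta(S)-\theta^*-\sum_{k=1}^{r-1}U_k(\bar\xi,\dots,\bar\xi)\Big\|^2\le Cn^{-r}.$$

The polynomial part of this expansion cancels in $\Delta$ for every realization of the data, which gives the second lemma.

**Lemma 2.** *For a batch $\mathcal B$ of level $l$, $\mathbb E\|\Delta(\mathcal B)\|^2\le Cs_l^{-r}$.*

*Bias.* Let $\mu_l$ be the mean of the ERM on $2^l$ observations, and let $t_l=\sum_ja_j\mu_{l+j}$. At level $0$ we have $\mathbb ET=t_0$, and at level $l$ we have $\mathbb E\Delta=t_{l+1}-t_l$. Therefore $\mathbb E\hat\theta_{\rm ML}=t_{J+1}$. By (2) and $\pi(1)=1$, the sequence $t_l$ tends to $\theta^*$. Lemma 2 gives

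$$\|\mathbb E\hat\theta_{\rm ML}-\theta^*\|\le\sum_{l>J}\|t_{l+1}-t_l\|\le Cn_{\max}^{-r/2}.$$

*Variance.* Write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$ and $\gamma_l=s_l^{(1-r)/2}$. Batches of the same level are independent, and $M_l\ge N_{s_l}/(2s_l)$. By Lemma 2, the level-$l$ part of $Y_i$ has standard deviation at most

$$C\sqrt{n_i}\,\frac{\gamma_l}{N_{s_l}}\mathbf 1\{n_i\ge s_l\}.$$

Since $T$ is bounded, its contribution obeys the same bound with $l=0$. We use the triangle inequality within each node, where the levels are dependent, and independence across nodes:

$$\operatorname{Var}\hat\theta_{\rm ML}\le C\sum_in_i\Big(\sum_{l:\,s_l\le n_i}\frac{\gamma_l}{N_{s_l}}\Big)^2\le C\sum_{l\le l'\le J}\frac{\gamma_l\gamma_{l'}}{N_{s_l}N_{s_{l'}}}\,N_{s_{l'}}\le C\sum_{l\le J}\frac{s_l^{1-r}}{N_{s_l}}.$$

The last step uses the geometric decay of $\gamma_l$. For $l<J$, the $l$-th term is at most $2^r\sum_{s_l\le k<2s_l}1/(k^rN_k)$. The term $l=J$ is at most $Cn_{\max}^{-r}$. The variance is thus at most $C\Phi_r$.

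*Rounding.* We have $\|Y_i\|\le C\log(2N)$. An $N^{-2}$-net of this ball can be indexed with $Cd\log(2N)$ bits. Rounding moves the output by at most $1/N$, and $\Phi_r\ge1/N$. ∎

**Remark.** For $r=2$, the MSE bound also holds under Assumptions 1 to 4 of Garin et al. (2023), with their parameter space and constants depending on theirs, including $\log d$. The proof needs only the boundedness of $\Theta$, the consistency of the ERM, and Lemma 1 with linear term $-\nabla^2R(\theta^*)^{-1}\nabla\hat R_S(\theta^*)$. On their good event, the remainder has second moment $O(n^{-2})$ by their Equations 16 and 17. The complement has probability $O(n^{-2})$ by their Lemma 4, and $\mathbb E\|\nabla\hat R_S(\theta^*)\|^4=O(n^{-2})$ by their Lemma 2. By the Cauchy–Schwarz inequality, the complement also contributes $O(n^{-2})$.

### 6.2 Proof of Theorem 2

We build a tree of nested balls, with a random matrix attached to each ball. At each depth, one block of $\theta^*$ is the product of one of these matrices with a vector. Small nodes cannot tell which matrix matters. Large nodes can, but they cannot send the whole matrix, and they know the vector only approximately.

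We use two standard facts about mutual information, measured in nats. If $X_1,\dots,X_p$ are independent and $\eta$ is a uniform sign, then, for any $Y$,

$$\sum_aI(X_a;Y)\le I(X_1,\dots,X_p;Y),\qquad \mathbb E\big[\mathbb E[\eta\mid Y]^2\big]\le2I(\eta;Y).\tag{3}$$

The second is Pinsker's inequality. The following lemma lets us prescribe the minimizer as a function of a mean.

**Lemma 3.** *Let $\psi$ be smooth, with derivatives of orders $2$ to $r+1$ bounded by $C_1$. Let $\Psi=\frac12\|\cdot\|^2+\epsilon\psi$, and let $\Psi^*$ be its convex conjugate. For all $\epsilon>0$ below a threshold depending only on $r$ and $C_1$, the functions $\theta\mapsto\Psi^*(\theta)-\langle w,\theta\rangle$ satisfy Assumptions 2 and 3 and are minimized at $\nabla\Psi(w)$.*

*Step 1: the losses.* Write $u\in\mathbb R^d$ as $(x,y_1,\dots,y_L,y')$, where $x$ and the $y_l$ lie in $\mathbb R^D$ and $y'$ collects any remaining coordinates. Unless stated otherwise, $\mathbb R^D$ is embedded as the $x$-block. Set

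$$\tau_l=256^l,\qquad h_l=\frac1{10\sqrt{\tau_l}},$$

so that $h_{l+1}=h_l/16$. Let $\mathcal V$ be a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^D$. Comparing volumes gives $|\mathcal V|\ge2^D$. To a word $v\in\mathcal V^l$ we attach the center $x_v=\sum_{j\le l}h_jv_j$.

For each word of length $1$ to $L$, draw an independent $D\times D$ matrix $A_v$ with independent uniform entries $\pm D^{-1/2}$. Call this table $\mathbf A$. For an absolute constant $C_0$, we have $\mathbb P(\|A_v\|>C_0)\le2e^{-D}$ (Vershynin (2018), Theorem 4.4.5). Put $\tilde A_v=A_v\mathbf 1\{\|A_v\|\le C_0\}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/25,\infty)$. Define

$$\psi(u)=\sum_{l=1}^L\sum_{v\in\mathcal V^l}h_l^{r-1}\big\langle y_l,\tilde A_v(x-x_v)\big\rangle\,\chi\Big(\frac{\|u-x_v\|^2}{h_l^2}\Big).$$

Independently of $\mathbf A$ and of each other, draw $V$ uniformly in $\mathcal V^L$ and $\zeta\sim\mathcal N(0,\sigma^2I_D/D)$, where $\sigma=h_L/32$. Let $V^l$ be the prefix of $V$ of length $l$, and set $\nu=x_V+\zeta$. The event

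$$\mathcal E:=\{\|\zeta\|\le2\sigma\}\cap\{\|A_{V^l}\|\le C_0\text{ for all }l\}$$

has probability at least $1-CLe^{-cD}$.

**Lemma 4.** *For every table, $\|\nabla^j\psi\|\le C$ for $1\le j\le r+1$. On $\mathcal E$, the $y_l$-block of $\nabla\psi(\nu)$ is $h_l^{r-1}A_{V^l}(\nu-x_{V^l})$.*

Fix a small constant $\epsilon$. Given $(\mathbf A,\nu)$, an observation is the loss

$$\ell(\theta;Z)=\Psi^*(\theta)-\langle W,\theta\rangle,\qquad W\sim\mathcal N(\nu,I_D/D).$$

We may give every node the whole table, so that its message is a function of $\mathbf A$ and of its vectors $W$. By Lemma 3, $\theta^*=\nu+\epsilon\nabla\psi(\nu)$ and $\nabla\ell(\theta^*;Z)=\nu-W$. For $D\ge2r$,

$$\mathbb E\|W-\nu\|^{2r}=\prod_{j=0}^{r-1}(1+2j/D)\le2^r.$$

On $\mathcal E$ we also have $\|\theta^*\|\le2h_1+C\epsilon\le1$. The law of $Z$ then belongs to $\mathcal P_r$, and the $y_l$-block of $\theta^*$ equals

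$$\vartheta_l:=\epsilon h_l^{r-1}A_{V^l}(\nu-x_{V^l}).$$

Let $\hat y_l$ be the $y_l$-block of the output of a protocol. The worst-case risk is at least $\sum_l\mathbb E[\mathbf 1_{\mathcal E}\|\hat y_l-\vartheta_l\|^2]$, where the expectation includes the prior. We may fix the shared randomness and project each $\hat y_l$ on the unit ball. We claim that

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat y_l-\vartheta_l\|^2\big]\ge\frac{c\,\tau_l^{1-r}}{\max(N_{\tau_l},n_{\max})}\qquad\text{whenever }m_{\tau_l}B\le D^2/8.\tag{4}$$

Fix such an $l$. Call a node *large* if $n_i\ge\tau_l$, and *small* otherwise.

*Step 2: simulating the small nodes.* Put $q=\lceil e^{D/5}\rceil$.

**Lemma 5.** *Suppose $n\|\nu-\nu_0\|^2\le1/25$. Draw $q$ independent candidates from $\mathcal N(\nu_0,I_D/D)^{\otimes n}$. Using $\nu$, $\nu_0$, the candidates and independent coins, one can select a candidate whose law is within total variation $Ce^{-cD}$ of $\mathcal N(\nu,I_D/D)^{\otimes n}$.*

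Take $\nu_0=x_{V^{l-1}}$, with $\nu_0=0$ if $l=1$. On $\mathcal E$ we have $\|\nu-\nu_0\|\le2h_l$, so Lemma 5 applies to every small node. Draw candidates independently for each small node, and let $U$ be the collection of all candidates. When the hypothesis of the lemma fails, select the first candidate.

Let $\Sigma$ be the list of messages that the small nodes would send on all their candidates. It is a function of $(U,\mathbf A)$ and has at most $mqB$ bits. Since $D\ge C\log(2NB)$,

$$mqB/|\mathcal V|\le1/8.\tag{5}$$

In the *simulated experiment*, each small node uses its selected candidate in place of its sample. Let $\tilde y_l$ be the resulting output. The two experiments can be coupled so that $\mathcal E$ holds and $\tilde y_l=\hat y_l$, except with probability $C(m+L)e^{-cD}$. Moreover $\mathbb E\|\vartheta_l\|^4\le C$, because $\mathbb E\|A_vx\|^4\le3\|x\|^4$. The Cauchy–Schwarz inequality gives

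$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat y_l-\vartheta_l\|^2\big]\ge\mathbb E\|\tilde y_l-\vartheta_l\|^2-C\sqrt N\,e^{-cD}.\tag{6}$$

*Step 3: the relevant matrix remains unknown.* Let $\mathcal H$ consist of $V$, $U$ and the vectors $W$ of the large nodes. Let $\mathcal G$ consist of $\mathcal H$, $\Sigma$ and the messages of the large nodes. Write $A=A_{V^l}$ and $\bar A=\mathbb E[A\mid\mathcal G]$.

The table is independent of $\mathcal H$. Given $(V^{l-1},U)$, the letter $V_l$ is uniform, and $\Sigma$ is a fixed function of the table. The matrices attached to the $|\mathcal V|$ children of $V^{l-1}$ are independent. By (3) and (5),

$$I(A;\Sigma\mid\mathcal H)\le mqB/|\mathcal V|\le1/8.$$

The large nodes add at most $m_{\tau_l}B$ bits, so $I(A;\mathcal G)\le1/8+D^2/8\le D^2/4$. Applying (3) to the entries of $A$, we obtain for the Frobenius norm

$$\mathbb E\|A-\bar A\|_F^2=D-\mathbb E\|\bar A\|_F^2\ge D-\frac2D\,I(A;\mathcal G)\ge\frac D2.\tag{7}$$

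*Step 4: the error at depth $l$.* Given $\mathcal H$, the table is independent of $\zeta$ and of the selection coins, and the rest of $\mathcal G$ is a function of the table. This independence therefore persists given $\mathcal G$. For the same reason, the law of $\zeta$ given $\mathcal G$ is its law given $\mathcal H$. That law is Gaussian with covariance

$$\frac{I_D}{D(\sigma^{-2}+N_{\tau_l})}.$$

The output $\tilde y_l$ is a function of $\mathcal G$, $\zeta$ and the coins. Given these variables, the conditional mean of $\vartheta_l$ is $\epsilon h_l^{r-1}\bar A(\nu-x_{V^l})$. Using (7),

$$\mathbb E\|\tilde y_l-\vartheta_l\|^2\ge\epsilon^2h_l^{2r-2}\,\mathbb E\|(A-\bar A)(\nu-x_{V^l})\|^2\ge\frac{\epsilon^2h_l^{2r-2}}{2(\sigma^{-2}+N_{\tau_l})}.$$

Since $\sigma^{-2}\le Cn_{\max}$, this is at least the right-hand side of (4), which is itself at least $cN^{-r}$. For $D\ge C\log(2NB)$, the error term in (6) is at most half of it. This proves (4).

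*Step 5: summation.* For $l=L$ there is no large node, so (4) applies and contributes $cn_{\max}^{-r}$. Now group the indices $k$ of the theorem by the intervals $[\tau_{l-1},\tau_l)$. If such an interval contains one of them, then $m_{\tau_l}B\le m_kB\le D^2/8$, so (4) applies. Furthermore,

$$\sum_{\substack{\tau_{l-1}\le k<\tau_l\\ k\le n_{\max}}}\frac1{k^rN_k}\le\frac{C\tau_l^{1-r}}{\max(N_{\tau_l},n_{\max})}.$$

Summing over $l$ concludes the proof. ∎

### 6.3 Proof of Theorem 4

**Part (a).** Fix $1\le k\le n_{\max}+1$. We prove the lower bound $ck^{-r}/(1+N_k)$, which suffices because $N_{n_{\max}+1}=0$.

In this proof take $D=d-1$, write $\theta=(x,y)\in\mathbb R^D\times\mathbb R$, and define $\mathcal V$, $\chi$ and $q$ as above. Put $h=1/(10\sqrt k)$ and $\delta=\frac12(1+N_k)^{-1/2}$. Draw $V$ uniformly in $\mathcal V$, and independent uniform signs $(S_v)_{v\in\mathcal V}$. An observation consists of $W\sim\mathcal N(hV,I_D/D)$ and of independent signs $\eta_v$ with means $\delta S_v$. Its loss is

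$$\tfrac12\|\theta\|^2-\langle W,x\rangle-\epsilon h^r\,y\sum_{v\in\mathcal V}\eta_v\,\chi\big(\|\theta-hv\|^2/h^2\big).$$

The summands have disjoint supports. The $j$-th derivative of the perturbation is therefore at most $C\epsilon h^{r+1-j}\le C\epsilon$ for $j\le r+1$. The gradient of the risk vanishes at $\theta^*=(hV,aS_V)$, where $a=\epsilon h^r\delta$. For small $\epsilon$, Assumptions 1 to 4 hold.

Apply Lemma 5, with $\nu_0=0$, to the vectors $W$ of the nodes with $n_i<k$, leaving their signs unchanged. Define $U$ and $\Sigma$ as in Step 2, so that (5) holds. Let $\eta^+$ collect the signs observed by the other nodes. Let $\mathcal G$ consist of $(U,\eta^+,\Sigma)$, together with $V$, the vectors $W$ of these other nodes, and the coins. The last three items are jointly independent of $(S,U,\eta^+,\Sigma)$, so

$$I(S_V;\mathcal G)=\frac1{|\mathcal V|}\sum_v\big[I(S_v;\eta^+)+I(S_v;\Sigma\mid U,\eta^+)\big]\le N_k\delta^2+\frac{mqB}{|\mathcal V|}\le\frac38.$$

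Here each observed copy of $\eta_v$ carries at most $\delta^2$ nats about $S_v$. We also used (3), since the $S_v$ remain independent given $(U,\eta^+)$.

By (3), every function of $\mathcal G$ estimates $aS_V$ with MSE at least $a^2/4$. The simulated output is such a function. Clipping outputs to $[-a,a]$ and returning to the true experiment, we obtain a risk of at least $a^2(1/4-Cme^{-cD})\ge a^2/8$.

**Part (b).** The protocol has three stages.

*Localization.* Let $\rho_l=C\sqrt{2^{-l}\log(2N)}$, with $C$ large enough that, in particular, $\rho_0\ge1$. Node $i$ applies the median device of Nemirovski and Yudin (1983) to its first $\lfloor n_i/2\rfloor$ observations. It computes ERMs on $g=\lceil16\log(2N)\rceil$ disjoint groups of equal and maximal size. It then lets $\tilde\theta_i$ be the ERM at the center of the smallest ball containing more than half of them. If it cannot form $g$ groups, it takes $\tilde\theta_i=0$.

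By (2), each ERM lies within $t=C\sqrt{g/n_i}$ of $\theta^*$ with probability at least $3/4$. By Hoeffding's inequality, a majority do so with probability at least $1-N^{-2}$, and then $\|\tilde\theta_i-\theta^*\|\le3t$. Thus, with probability at least $1-1/N$,

$$\|\tilde\theta_i-\theta^*\|\le\rho_l\qquad\text{whenever }n_i\ge2^l.\tag{8}$$

*Messages.* For $0\le l\le J':=\lfloor\log_2n_{\max}\rfloor$, consider $d+1$ cubic grids of side $3(d+1)\rho_l$, shifted by $3j\rho_l(1,\dots,1)$ for $j=0,\dots,d$, as in Chan (1998). In each coordinate, the walls of at most one grid meet the ball of radius $\rho_l$ around $\theta^*$. Hence some grid has a cell containing this whole ball.

Let $\hat R_i$ be the empirical risk of the remaining observations of node $i$. Let $\mathsf P_o$ denote Taylor expansion of degree $r-1$ at the point $o$. For each $l$ with $2^l\le n_i$ and each grid, the node sends the center $o$ of the cell containing $\tilde\theta_i$, and the polynomial $\mathsf P_o\nabla\hat R_i$.

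*Aggregation.* At level $l$, the server takes the first grid on which all reporting nodes agree, and calls the common center $o_l$. Under (8), such a grid exists and $\|o_l-\theta^*\|\le\delta_l:=4d^{3/2}\rho_l$. With the convention $\mathsf P_{o_{-1}}=0$, the server forms

$$\hat G=\sum_{l=0}^{J'}\ \sum_{i:\,n_i\ge2^l}\frac{n_i}{N_{2^l}}\,(\mathsf P_{o_l}-\mathsf P_{o_{l-1}})\nabla\hat R_i.$$

It returns a minimizer $\hat\theta$ of $\|\hat G\|$ over $\mathcal K=\{\theta\in\Theta:\|\theta-o_{J'}\|\le\delta_{J'}\}$. If any step is impossible, it returns $0$.

Condition on the observations used for localization, and assume (8). Then $\theta^*\in\mathcal K$, and

$$\|\hat\theta-\theta^*\|\le\kappa\|\nabla R(\hat\theta)\|\le2\kappa\sup_{\mathcal K}\|\hat G-\nabla R\|.$$

The mean of $\hat G$ telescopes to $\mathsf P_{o_{J'}}\nabla R$, which is within $C\delta_{J'}^r$ of $\nabla R$ on $\mathcal K$.

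For $0\le j\le r-1$, consider the $j$-th derivative at $\theta^*$ of $(\mathsf P_{o_l}-\mathsf P_{o_{l-1}})\nabla\ell(\cdot;Z)$. It has at most $d^r$ entries. By Taylor's theorem, each has second moment at most $C\delta_l^{2(r-j)}$; for $l=0$ we also use Assumption 4 and $\delta_0\ge1$. Since $\mathcal K$ lies within $2\delta_l$ of $\theta^*$, the centered level-$l$ term of $\hat G$ has expected squared supremum on $\mathcal K$ at most $Cd^r\delta_l^{2r}/N_{2^l}$. The triangle inequality over the levels bounds the conditional MSE by

$$C\delta_{J'}^{2r}+C(J'+1)\sum_{l\le J'}\frac{d^r\delta_l^{2r}}{N_{2^l}}\le Cd^{4r}\log^{r+2}(2N)\,\Phi_r^{\max}.$$

It remains to count bits. By Markov's inequality, $\max_i\|\nabla\hat R_i(\theta^*)\|\le\kappa N$ with probability at least $1-1/N$. All transmitted coefficients are then at most $(2dN)^C$. Encoding each with $C\log(2dN)$ bits changes $\hat G$ on $\Theta$ by at most $1/N$. A node sends $O(d^{r+1}\log(2N))$ coefficients and cell indices, which fits the budget. The two failure events add at most $C/N\le C\Phi_r^{\max}$ to the MSE. ∎

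### 6.4 Proof of Proposition 6

Apply Lemma 3 with $\psi(u)=u_1-\sin u_1$, a constant $\epsilon\le1/2$, and $w=Xe_1$, where $X$ is a uniform sign. Then $\theta^*=0$ and $\hat\theta_i=f(\bar X_i)e_1$, where $f(t)=t+\epsilon(1-\cos t)$.

Since $1-\cos t\ge t^2/3$ on $[-1,1]$, we have $\mathbb Ef(\bar X_i)\ge\epsilon/(3n_i)$. Since $f'\ge1/2$, we have $\operatorname{Var}f(\bar X_i)\ge1/(4n_i)$. This gives the first inequality.

For the second, let $k$ be the largest integer such that the nodes with $n_i\ge k$ carry weight at least $1/2$. The nodes with $n_i\le k$ then carry weight more than $1/2$, so $\sum_iw_i/n_i\ge1/(2k)$. The Cauchy–Schwarz inequality gives $\sum_{n_i\ge k}w_i^2/n_i\ge1/(4N_k)$. ∎

### 6.5 Proofs of the lemmas

**Proof of Lemma 1.** For $0\le j\le r-1$, define the $j$-linear maps with values in $\mathbb R^d$

$$H_j=\frac1{j!}\nabla^{j+1}R(\theta^*),\qquad \xi_j(z)=\frac1{j!}\nabla^{j+1}\ell(\theta^*;z)-H_j.$$

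Let $\xi=(\xi_j)_j$, with norm $\max_j\|\xi_j\|$. Then $\mathbb E\xi(Z)=0$ and $\mathbb E\|\xi(Z)\|^{2r}\le C$. Also $H_0=0$, $\|H_1^{-1}\|\le\kappa$, and $\|H_j\|,\|\xi_j\|\le2\kappa$ for $j\ge1$. Define $u_1,\dots,u_r$ by $H_1u_1=-\bar\xi_0$ and, for $k\ge2$,

$$H_1u_k=-\sum_{j=2}^{r-1}\ \sum_{k_1+\dots+k_j=k}H_j[u_{k_1},\dots,u_{k_j}]-\sum_{j=1}^{r-1}\ \sum_{k_1+\dots+k_j=k-1}\bar\xi_j[u_{k_1},\dots,u_{k_j}],\tag{9}$$

where all $k_a\ge1$. By induction, $u_k=U_k(\bar\xi,\dots,\bar\xi)$ for a $k$-linear map $U_k$ of norm at most $C$.

*Deterministic bound.* Put $u=u_1+\dots+u_{r-1}$ and $\beta=\max_{k\le r}\|u_k\|^{1/k}$. We show that

$$\|\hat\theta(S)-\theta^*-u\|\le C\beta^r.\tag{10}$$

If $\beta>1/r$, the left side is at most $3+\sum_{k<r}\beta^k\le C\beta^r$. Otherwise $\|u\|\le r\beta\le1$, so $\theta^*+u\in\Theta$. By Taylor's theorem, $\nabla\hat R_S(\theta^*+u)$ is within $\kappa\|u\|^r$ of

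$$\sum_{j=0}^{r-1}(H_j+\bar\xi_j)[u,\dots,u].$$

Expand this sum, giving degree $k$ to $u_k$ and degree $1$ to each $\bar\xi_j$. By the definition of the $u_k$, the terms of each degree below $r$ cancel, and those of degree $r$ add up to $-H_1u_r$. Every remaining term is a map of norm at most $2\kappa$ applied to vectors $u_{k_a}$ with $\sum_ak_a\ge r$. Thus $\|\nabla\hat R_S(\theta^*+u)\|\le C\beta^r$, and (2) gives (10).

*Moments.* Since $\beta^{2r}\le\sum_{k\le r}\|u_k\|^{2r/k}$, it remains to prove $\|u_k\|_{L^p}\le Cn^{-k/2}$ for $p=2r/k\ge2$. We use the Marcinkiewicz–Zygmund inequality: independent centered random vectors in a Euclidean space satisfy

$$\mathbb E\Big\|\sum_{j\le n}X_j\Big\|^p\le C_p\,n^{p/2-1}\sum_{j\le n}\mathbb E\|X_j\|^p.\tag{11}$$

The constant does not depend on the dimension, by symmetrization and the Khintchine–Kahane inequality (Ledoux and Talagrand (1991)).

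Write $n^ku_k=\sum_{j_1,\dots,j_k}U_k(\xi(Z_{j_1}),\dots,\xi(Z_{j_k}))$. By Hölder's inequality, each term has $L^p$ norm at most $C$. Group the terms by the pattern of equalities among their indices. A pattern with $b$ classes, of which $s$ are singletons, gives a sum over $b$ distinct indices. Its summand is centered in each of the $s$ singleton variables.

Assign each element of $[n]$ independently and uniformly to one of the sets $I_1,\dots,I_b$. The sum over distinct indices equals $b^b$ times the average, over these assignments, of the sum over $I_1\times\dots\times I_b$. For a fixed assignment, sum over one index at a time. A singleton index multiplies the $L^p$ bound by at most $C\sqrt n$, by (11) applied conditionally on the observations in the other sets. Any other index multiplies it by at most $n$. The total is at most $Cn^{b-s/2}\le Cn^{k/2}$, because $k\ge s+2(b-s)$. ∎

**Proof of Lemma 2.** Let $\bar\xi^{1},\dots,\bar\xi^{K}$ be the means of $\xi$ over the blocks, and fix $1\le k\le r-1$. The average of $U_k(\bar\xi,\dots,\bar\xi)$ over all unions of $s$ blocks equals

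$$\sum_{\mathbf a\in[K]^k}U_k(\bar\xi^{\mathbf a_1},\dots,\bar\xi^{\mathbf a_k})\,\frac{s(s-1)\cdots(s-|\mathbf a|+1)}{s^k\,K(K-1)\cdots(K-|\mathbf a|+1)},$$

where $|\mathbf a|\in[1,k]$ is the number of distinct entries of $\mathbf a$. This is a polynomial in $1/s$ of degree at most $k-1\le r-2$.

By construction, $\sum_jb_j2^{-je}=0$ for $e=0,\dots,r-2$. Taking $s=2^j$, we see that these polynomials, as well as the constant $\theta^*$, vanish from $\Delta(\mathcal B)$. What remains is a combination of remainders from Lemma 1, with total absolute weight $\sum_j|b_j|\le C$. Each is computed on at least $2^l$ observations, so the triangle inequality in $L^2$ concludes. ∎

**Proof of Lemma 3.** If $\epsilon C_1\le1/2$, then $\frac12I_d\preceq\nabla^2\Psi\preceq\frac32I_d$. Hence $\nabla\Psi$ is a diffeomorphism with inverse $G=\nabla\Psi^*$, which identifies the minimizer. Moreover

$$\nabla G=(I_d+\epsilon\nabla^2\psi\circ G)^{-1}$$

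has its eigenvalues in $[2/3,2]$. Differentiate this identity repeatedly. For $2\le j\le r$, the derivative $\nabla^jG$ is a sum of terms whose number depends only on $j$. Each term composes copies of $\nabla G$ with one or more factors $\epsilon\nabla^a\psi\circ G$, where $3\le a\le j+1$. Its norm is thus $O(\epsilon)$, uniformly in $d$. Assumption 3 follows for small $\epsilon$. ∎

**Proof of Lemma 4.** The term of a word $v$ of length $l$ is supported in the closed *outer ball* of radius $h_l/5$ around $x_v$. It is a quadratic polynomial on the open *inner ball* of radius $h_l/8$. By scaling, its $j$-th derivative is at most $Ch_l^{r+1-j}$.

Siblings have centers at least $h_l/2$ apart, so their outer balls are disjoint. The outer ball of a child lies in the inner ball of its parent, since $\frac65h_{l+1}<h_l/8$. The words whose outer balls contain a given point therefore form a chain, and the point lies in the inner balls of all but possibly the deepest.

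For $j\le r$, summing along the chain gives $\|\nabla^j\psi\|\le C\sum_lh_l\le C$. For $j=r+1\ge3$, the quadratic terms contribute nothing. Only the deepest word remains, so the bound is again $C$.

On $\mathcal E$ we have $\|\zeta\|\le h_{L+1}$, and hence $\|\nu-x_{V^l}\|\le h_l/15<h_l/8$ for all $l$. Near $\nu$, the function $\psi$ thus equals $\sum_lh_l^{r-1}\langle y_l,A_{V^l}(x-x_{V^l})\rangle$, which gives the stated gradient. ∎

**Proof of Lemma 5.** Let $P$ be the target law, $Q$ the law of a candidate, and $\Lambda=dP/dQ$. Under $P$, $\log\Lambda$ is Gaussian with mean $v/2$ and variance $v=nD\|\nu-\nu_0\|^2\le D/25$. Hence $P(\Lambda>e^{D/10})\le e^{-2D/25}$. We may assume this is at most $1/2$, since the claim is trivial for bounded $D$.

Accept each candidate with probability $e^{-D/10}\Lambda\,\mathbf 1\{\Lambda\le e^{D/10}\}$. Select the first accepted candidate, or the first candidate if none is accepted. Each is accepted with probability at least $e^{-D/10}/2$, so all are rejected with probability at most $\exp(-e^{D/10}/2)$. Given that one is accepted, the selection has law $P(\,\cdot\mid\Lambda\le e^{D/10})$. Adding the two error probabilities proves the claim. ∎

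## 7 Conclusion

Our answer to question (i) is the formula $\Phi_r$. It is the minimax rate, up to constants and for every profile, when messages have the size of the model and the dimension is high. In polylogarithmic dimension with longer messages, the sum in the formula becomes a maximum, up to logarithmic factors. Our answer to question (ii) is FEMC, in which large nodes correct the bias of small ones. Unbalance can therefore be a resource: one large node, or a heavy tail of sizes, removes a barrier that equal sizes would impose.

Three limitations remain. First, the lower bounds are worst-case over all smooth losses, and a specific model whose observations have short descriptions may allow faster rates. Second, when the dimension is large and $m_kB$ exceeds $D^2/8$, our bounds need not coincide for every profile. Third, we assumed identically distributed data. The correction transfers a bias measured on large nodes to small ones, so it would need to be modified if the distribution of a node depended on its size.
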